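\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{de}{Definition}
\newtheorem{lemma}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{corollary}[de]{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Barycenters of Poisson patterns crystallize just above the critical cutoff in dimensions 2, 8 and 24}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask what the barycenter of a homogeneous Poisson pattern in a large cube of $\R^k$ looks like. Patterns are compared by the Euclidean transport-transform metric of any order $q\ge1$ with cutoff $C$. Below an explicit critical cutoff the barycenter is empty. At the critical cutoff its density jumps to that of a densest sphere packing.

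For $k=2$, $8$ and $24$ we determine the barycenter, in the limit of large cubes, for a non-explicit interval of cutoffs above the critical one. Around all but a surface-order number of its points it is arbitrarily close to the triangular lattice, the $E_8$ lattice and the Leech lattice, respectively. Barycenters of sufficiently many independent patterns share this structure up to a small proportion of points. On the circle, every stationary simple point process of finite intensity has an empty or equally spaced barycenter, for all cutoffs.
\end{abstract}

\parindent 0cm
\parskip 0.4em

\section{Introduction}

Let $\Pi$ be a homogeneous Poisson process of intensity $\lambda$ in $\R^k$, observed in the cube $Q=[0,\ell]^k$. For an order $q\ge1$ and a cutoff $C>0$ we consider the problem
\begin{equation}\label{bar}
  \min_{\zeta}\ \E\,\tau(\Pi\cap Q,\zeta)^q . \tag{Bar}
\end{equation}
Here $\zeta$ runs through the finite point patterns in $Q$, and $\tau$ is the \emph{transport-transform metric} of \cite{MSM}: $\tau^q$ is the least cost of a partial matching of two patterns, where a pair costs the $q$-th power of its Euclidean distance and an unmatched point costs $C/2$. We call an optimal solution a \emph{barycenter}.

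In spatial statistics a barycenter serves as the mean, or typical, pattern. It also solves a location problem. Think of service vehicles that wait at fixed stations and can each answer one of the day's random calls, with a fixed fee for every idle vehicle and every unanswered call.

M\"uller, Sch\"obel and Schuhmacher \cite{MSS} studied the problem of placing a single point of a barycenter. They examined when the empty solution is optimal and how the solution depends on $C$. Their motivation was the barycenter of whole patterns, which in practice is computed by heuristics. To our knowledge its shape has not been determined even for the Poisson process, the standard model of complete spatial randomness.

We answer their two questions for this process near the transition. By scaling, only $\lambda C^{k/q}$ matters in large cubes. In every dimension there is an explicit value $\lambda_c$ of this parameter below which the barycenter is empty, and at which its density jumps to that of a densest packing of balls of radius $C^{1/q}$ (Theorem~\ref{thm:threshold}).

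Our main result is Theorem~\ref{thm:main}. For $k\in\{2,8,24\}$ and every $q\ge1$ there is an interval $(\lambda_c,\lambda_1)$ of parameters for which the barycenter is a crystal. As $\ell\to\infty$, with the parameter fixed, the barycenter seen from a typical one of its points approaches an exact copy of the triangular lattice, of $E_8$ or of the Leech lattice. The mean of a completely disordered pattern is thus perfectly ordered. The proof does not give a numerical value for $\lambda_1$.

The paper has the following structure. Section~\ref{sec:setting} fixes the notation and reviews related work. Section~\ref{sec:empty} treats the empty barycenter. In Section~\ref{sec:local} we show that the expected matching cost has a strong convexity property when it is written in terms of small overlaps between balls. Section~\ref{sec:geometry} provides the geometric estimates, and Section~\ref{sec:main} combines the two. Section~\ref{sec:sample} applies the result to finite samples. Section~\ref{sec:circle} treats the circle, where no restriction on the cutoff is needed. We close with some open problems.

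\section{The barycenter problem for a random pattern}\label{sec:setting}

A \emph{pattern} is a finite multiset. It is \emph{$d$-separated} if any two of its points have distance at least $d$. We write $B(x,r)$ for the open Euclidean ball and $\omega_k$ for the volume of the unit ball. Dividing all lengths by $C^{1/q}$ turns $C$ into $1$ and $\lambda$ into $\lambda C^{k/q}$. Hence we take $C=1$ throughout, and we assume $\ell\ge2$.

\subsubsection*{The objective function}

Let $w(d):=(1-d^q)_+$, and let $M(\xi,\zeta)$ be the largest weight of a partial matching between $\xi$ and $\zeta$ in which the pair $(x,z)$ has weight $w(|x-z|)$. Then $\tau(\xi,\zeta)^q=\frac12(|\xi|+|\zeta|)-M(\xi,\zeta)$. We define
\[
 H_\ell(\zeta):=\tfrac12|\zeta|-\E M(\Pi\cap Q,\zeta),\qquad
 H(\zeta):=\tfrac12|\zeta|-\E M(\Pi,\zeta).
\]
The function $H_\ell$ is the objective of \eqref{bar} minus its value at the empty pattern. It has a minimizer, since it is continuous in the positions of the points and at least $\frac12|\zeta|-\lambda\ell^k$. We have $H\le H_\ell$, with equality for patterns in $[1,\ell-1]^k$.

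The gain from a single point is
\begin{equation}\label{eq:delta}
 \delta=\delta(\lambda):=-H(\{0\})=\frac12-\int_0^1\exp\bigl(-\lambda\omega_kt^{k/q}\bigr)\,dt .
\end{equation}
It increases from $-\frac12$ to $\frac12$ with positive derivative. We denote its zero by $\lambda_c$.

We will use a classical property of the assignment problem.

\begin{lemma}[\cite{Shapley}]\label{lem:shapley}
For $z\in\zeta$, the difference $M(\xi,\zeta)-M(\xi,\zeta\setminus\{z\})$ does not increase if points are added to $\zeta$, and does not decrease if points are added to $\xi$.
\end{lemma}

\subsubsection*{Related work}

Medians of point patterns were introduced as \emph{prototypes} in \cite{ST}, and barycenters for the transport-transform metric in \cite{MSM}. These papers and \cite{MSS} deal with given finite data sets.

Crystallization in the plane is known for sticky and soft disks \cite{HR,Radin} and for a class of pair potentials \cite{Theil}. From this literature we take the general plan of weighing defects against elastic energy. The closest result to ours is by Bourne, Peletier and Theil \cite{BPT}; see also \cite{BC}. They prove optimality of the triangular lattice for an energy that contains the transport cost to Lebesgue measure, which is a sum over polygonal cells. In dimensions 8 and 24, the two lattices are optimal for pair potentials that are completely monotone in the squared distance \cite{CKMRV22}. These results do not apply to $H$, which is neither a sum over pairs nor a sum over cells. Moving one point can change the optimal matching along an alternating path of any length.

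\section{Comparing the barycenter with the empty pattern}\label{sec:empty}

Near $\lambda_c$ a point gains very little, so it cannot afford to compete with a close neighbor.

\begin{lemma}\label{lem:sep}
For every $\sigma\in(0,1)$ there are $\lambda_\sigma\in(\lambda_c,2\lambda_c]$ and $b>0$ with the following property. If $\lambda_c<\lambda\le\lambda_\sigma$ and $z,z'$ are two points of $\zeta$ with $|z-z'|<2-\sigma$, then deleting $z$ lowers both $H$ and $H_\ell$ by at least $b$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shapley}, both functions drop by at least
\[
 \tfrac12-\E\bigl[M(\Pi,\{z,z'\})-M(\Pi,\{z'\})\bigr]
 =-\delta+\E\bigl[M(\Pi,\{z\})+M(\Pi,\{z'\})-M(\Pi,\{z,z'\})\bigr].
\]
The last bracket is nonnegative. It is at least $w(1-\sigma/4)$ if $\Pi$ has exactly one point in $B(z,1)\cup B(z',1)$ and this point is within $\sigma/4$ of $(z+z')/2$. That event has probability at least $\lambda\omega_k(\sigma/4)^ke^{-2\lambda\omega_k}$, whereas $\delta\to0$ as $\lambda\downarrow\lambda_c$.
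\end{proof}

Let $\Delta_k$ be the largest density of a packing of congruent balls in $\R^k$.

\begin{theo}\label{thm:threshold}
Let $k\ge1$ and $q\ge1$, and let $\zeta_\ell$ be any barycenter in $[0,\ell]^k$.
\begin{itemize}
\item[(i)] If $\lambda<\lambda_c$, then $\zeta_\ell$ is empty.
\item[(ii)] If $\lambda>\lambda_c$, then $\zeta_\ell$ is not empty and $\liminf_{\ell\to\infty}\omega_k|\zeta_\ell|/\ell^k\ge\Delta_k$.
\item[(iii)] If $\lambda_c<\lambda\le\lambda_\sigma$, then $\zeta_\ell$ is $(2-\sigma)$-separated and $\limsup_{\ell\to\infty}\omega_k|\zeta_\ell|/\ell^k\le(1-\sigma/2)^{-k}\Delta_k$.
\end{itemize}
\end{theo}

\begin{proof}
Since $M(\Pi,\zeta)\le\sum_{z\in\zeta}M(\Pi,\{z\})$, we have $H_\ell(\zeta)\ge-\delta|\zeta|$. This gives (i). Equality holds if the unit balls around the points of $\zeta$ are disjoint and lie in $Q$. So for $\delta>0$ a barycenter has at least as many points as any such packing, which gives (ii). Part (iii) follows from Lemma~\ref{lem:sep}.
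\end{proof}

\begin{example}
For $k=q=2$, the number $u=\pi\lambda_c$ solves $1-e^{-u}=u/2$, so $\lambda_c\approx0.507$. At the threshold, the number of barycenter points per unit area jumps from $0$ to $1/(2\sqrt3)$. This is about $57\%$ of the intensity of the data.
\end{example}

\section{The local structure of the objective function}\label{sec:local}

In this section $k\ge2$, $\lambda\in[\lambda_c,2\lambda_c]$ and $\beta:=(k+1)/2$. The letters $c$ and $K$ without index stand for positive constants that depend only on $k$ and $q$ and may change from line to line. The number $\sigma>0$ is sufficiently small in terms of $k$ and $q$.

\subsubsection*{A matching model on graphs}

Two unit balls whose centers $z,z'$ have distance $2-s$ intersect in a lens. We call $s\in[0,\sigma]$ their \emph{overlap}. Let $\nu_s$ be the image of $\lambda$ times Lebesgue measure on the lens under $x\mapsto(w(|x-z|),w(|x-z'|))$. It has mass at most $Ks^\beta$, and its two marginals are equal to the same measure $\bar\nu_s$. Let $\nu^\circ$ be the image of $\lambda$ times Lebesgue measure on $B(z,1)$ under $x\mapsto w(|x-z|)$. The lens meets every sphere around $z$ in a cap of angular radius at most $K\sqrt\sigma$, so $5^k\bar\nu_s\le\nu^\circ$.

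Let $G=(V,E)$ be a finite graph with degrees at most $5^k$. Give each edge $e$ a measure $\nu_e$ that is a mixture of the $\nu_s$. We generate \emph{items} by independent Poisson processes:
\begin{itemize}
\item On each edge $e$ there are \emph{shared} items with intensity $\nu_e$. Such an item carries one weight for each endpoint of $e$.
\item At each vertex $z$ there are \emph{private} items with intensity $\nu^\circ-\sum_{e\ni z}\bar\nu_e$. Such an item carries a weight for $z$ only.
\end{itemize}
Let $M$ be the largest weight of a matching between items and vertices. If $\nu_e=\nu_{s_e}$ for a vector $\mathbf s=(s_e)\in[0,\sigma]^E$, we put $H_G(\mathbf s):=\frac12|V|-\E M$.

This model contains our problem. If $\zeta$ is $(2-\sigma)$-separated and $2-\sigma>\sqrt3$, no three of the unit balls around its points intersect. Therefore
\begin{equation}\label{eq:graph}
 H(\zeta)=H_G(\mathbf s),\qquad s_{zz'}=(2-|z-z'|)_+,
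\end{equation}
for every graph $G$ on $\zeta$ with degrees at most $5^k$ that contains all pairs at distance less than $2$. In the model, however, we can vary the overlaps freely, whether or not they come from a pattern.

Let $X_z\ge0$ be the amount by which $M$ drops if the vertex $z$ is removed, and put $X_e:=(X_z,X_{z'})$ for $e=zz'$. Such variables are familiar from mean field matching problems \cite{Aldous}. Call an edge \emph{open} if it carries a shared item. Then $X_z$ depends only on the items in the open cluster of $z$. Edges are open independently, each with probability at most $K\sigma^\beta\le p_0:=5^{-k}/4$.

For two vectors $\mathbf s^0,\mathbf s^1$, let $\E_t$ be the expectation under $\nu_e=(1-t)\nu_{s_e^0}+t\nu_{s_e^1}$. For a function $\Phi$ of the items, let $\Phi_e(u,u')$ be its value after an item with weights $(u,u')$ has been added on $e$. A shared item with one weight zero counts as a private item. Put
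\[
 \nabla_e\Phi(u,u'):=\Phi_e(u,u')-\Phi_e(u,0)-\Phi_e(0,u')+\Phi .
\]
The perturbation formula for Poisson processes \cite[Chapter~19]{LP} reads
\begin{equation}\label{eq:perturb}
 \frac{d}{dt}\E_t\Phi=\sum_{e\in E}\int\E_t\nabla_e\Phi\ d(\nu_{s^1_e}-\nu_{s^0_e}).
\end{equation}
Our intensities are finite and our functions grow at most linearly in the number of items. So the formula also follows by termwise differentiation of the series that defines $\E_t\Phi$.

An added item on $e=zz'$ raises $M$ by $\max\{0,u-X_z,u'-X_{z'}\}$. Hence $\nabla_eM(u,u')=-(\min\{u-X_z,u'-X_{z'}\})_+$. With
\[
 \Gamma_s(x,y):=\int(\min\{u-x,u'-y\})_+\,\nu_s(du,du'),\qquad x,y\ge0,
\]
formula \eqref{eq:perturb} gives
\begin{equation}\label{eq:interp}
 H_G(\mathbf s^1)-H_G(\mathbf s^0)=\sum_{e\in E}\int_0^1\E_t\bigl[\Gamma_{s_e^1}(X_e)-\Gamma_{s_e^0}(X_e)\bigr]\,dt .
\end{equation}

\subsubsection*{Convexity in the overlaps}

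We write $\Gamma'_s$ for the derivative of $\Gamma_s$ with respect to $s$.

\begin{lemma}\label{lem:lens}
Let $s,s'\in[0,\sigma]$.
\begin{itemize}
\item[(i)] The function $\Gamma_s(x,y)$ is convex in $s$ and vanishes for $s=0$. The derivative $\Gamma'_s(x,y)$ is jointly continuous, lies in $[0,Ks^\beta]$, and is Lipschitz in $(x,y)$ with constant $Ks^{\beta-1}$.
\item[(ii)] At $(x,y)=(0,0)$ we have $\Gamma'_s\ge cs^\beta$ and
\[
 \Gamma_{s'}-\Gamma_s-(s'-s)\Gamma'_s\ \ge\ c\max\{s,s'\}^{\beta-1}(s'-s)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $t\ge0$ put $r_1=(1-x-t)_+^{1/q}$, $r_2=(1-y-t)_+^{1/q}$ and $d=2-s$. Then $\Gamma_s(x,y)$ is $\lambda$ times the integral over $t$ of the volume of the intersection of two balls with radii $r_1,r_2$ and centers at distance $d$. The intersection is empty unless $o:=r_1+r_2-d>0$, which forces $r_1,r_2>1-\sigma$. By Heron's formula, the two spheres then meet in a sphere of squared radius $oj$, where
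\[
 j=\frac{(r_1+r_2+d)\,(d^2-(r_1-r_2)^2)}{4d^2}.
\]
The derivative of the volume with respect to $s$ is the volume of the $(k-1)$-ball of that radius. Thus
\[
 \Gamma'_s(x,y)=\lambda\omega_{k-1}\int_{\{t\ge0\,:\,o>0\}}(oj)^{\beta-1}\,dt .
\]
Where $o>0$, the factor $j$ is close to $1$ and has bounded derivatives. So $\partial_s(oj)\ge c$ and $|\partial_x(oj)|+|\partial_y(oj)|\le K$. Moreover, $o$ decreases in $t$ at a rate between $c$ and $K$. Its value at $t=0$ is at most $s$, and equals $s$ if $x=y=0$.

Since $\beta-2>-1$, we may differentiate once more under the integral and compare with $\int_0^so^{\beta-2}\,do$. This gives (i) and $\Gamma''_s(0,0)\ge cs^{\beta-1}$. Integrating the last bound once and twice gives (ii).
\end{proof}

Fix a reference overlap $s\in(0,\sigma]$, and let $\E^{(t)}$ be the expectation when all edges have the measure $t\nu_s$. We define the \emph{energy} and the \emph{force} of an edge by
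\[
 U_e:=\int_0^1\E^{(t)}\Gamma_s(X_e)\,dt,\qquad P_e:=\E^{(1)}\Gamma'_s(X_e).
\]
With probability at least $e^{-2\lambda\omega_k}$ no item is available to either endpoint of $e$, and then $X_e=(0,0)$. So Lemma~\ref{lem:lens} gives
\begin{equation}\label{eq:sizes}
 0\le U_e\le Ks^{\beta+1},\qquad cs^\beta\le P_e\le Ks^\beta .
\end{equation}
The next lemma is the main analytic step. Its constant and linear terms are exact and include the effects of alternating paths of all lengths.

\begin{lemma}\label{lem:convex}
Let $\mathbf s\in[0,\sigma]^E$ and $h_e:=s_e-s$. Then
\[
 H_G(\mathbf s)\ \ge\ -\delta|V|+\sum_{e\in E}\bigl(U_e+P_eh_e+cs^{\beta-1}h_e^2\bigr),
\]
with equality if all $h_e$ vanish.
\end{lemma}

\begin{proof}
We have $H_G(\mathbf 0)=-\delta|V|$, so the case $h=0$ is \eqref{eq:interp} with $\mathbf s^0=\mathbf 0$. Now use \eqref{eq:interp} with $\mathbf s^0\equiv s$ and $\mathbf s^1=\mathbf s$. Put
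\[
 \bar s_e:=\max\{s,s_e\},\qquad b_e:=\bar s_e^{(\beta-1)/2}|h_e|,\qquad \psi_e:=\Gamma_{s_e}-\Gamma_s .
\]
By Lemma~\ref{lem:lens} and the lower bound on the probability that $X_e=(0,0)$,
\begin{equation}\label{eq:diag}
 \E_0\psi_e(X_e)\ge P_eh_e+cb_e^2,\qquad \Lip(\psi_e)\le K\bar s_e^{\beta-1}|h_e| .
\end{equation}
It remains to compare $\E_t$ with $\E_0$.

Let $p(e,e')$ be the probability that an endpoint of $e$ is connected to an endpoint of $e'$ in bond percolation with parameter $p_0$. This function is symmetric. Counting paths gives $\sum_{e'}p(e,e')\le2\cdot5^k\sum_{n\ge0}4^{-n}\le K$.

We apply \eqref{eq:perturb} to $\Phi=\psi_e(X_e)$, and consider $\Psi:=\E_t\nabla_{e'}\Phi$ as a function of $(u,u')$. Changing one weight of an item changes each $X_z$ by at most twice as much. An item added on $e'$ has no effect on $X_e$ unless $e$ and $e'$ are connected. Hence $\Lip(\Psi)\le Kp(e,e')\Lip(\psi_e)$. Also $\Psi$ vanishes if $u=0$ or $u'=0$. So, with a unit vector $\mathbf n$ and any $s'\in[0,\sigma]$,
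\[
 \int\Psi\,d\nu_{s'}=\lambda\int_{\R^k}\Psi\bigl(w(|x|),\,w(|x-(2-s')\mathbf n|)\bigr)\,dx .
\]
The integrands for $s'=s$ and $s'=s_{e'}$ differ by at most $q\Lip(\Psi)|h_{e'}|$. They vanish outside two lenses of volume at most $K\bar s_{e'}^\beta$. Therefore
\begin{align*}
 \sum_e|\E_t\psi_e(X_e)-\E_0\psi_e(X_e)|
 &\le K\sum_{e,e'}p(e,e')\,\bar s_e^{\beta-1}|h_e|\;\bar s_{e'}^{\beta}|h_{e'}|\\
 &\le K\sigma^\beta\sum_{e,e'}p(e,e')\,b_eb_{e'}\ \le\ K\sigma^\beta\sum_eb_e^2 .
\end{align*}
For small $\sigma$ this is absorbed by half of the quadratic terms in \eqref{eq:diag}. Finally, $b_e^2\ge s^{\beta-1}h_e^2$.
\end{proof}

\section{Comparing a pattern with the lattice}\label{sec:geometry}

Let now $k\in\{2,8,24\}$, and let $\Lambda$ be the triangular, $E_8$ or Leech lattice, scaled to minimal distance $1$. We write $v$ for its covolume and $\kappa\in\{6,240,196560\}$ for the number of its minimal vectors. These vectors generate $\Lambda$, and the symmetries of $\Lambda$ permute them transitively. The covering radius of $\Lambda$ is less than $1$. See \cite{CS} for these facts.

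\begin{de}
Let $L$ be a lattice, $r>0$ and $0<\varepsilon<\frac14$. A point $z\in\zeta$ is \emph{$(r,\varepsilon)$-crystalline} if there is an isometric copy $L'$ of $L$ through $z$ such that
\begin{itemize}
\item every point of $\zeta\cap B(z,r)$ is within $\varepsilon$ of $L'$, and
\item every point of $L'\cap B(z,r)$ is within $\varepsilon$ of exactly one point of $\zeta$.
\end{itemize}
We denote by $N_{r,\varepsilon}(\zeta,L)$ the number of points of $\zeta$ that are not $(r,\varepsilon)$-crystalline.
\end{de}

In this section $L=\Lambda$, the number $\eta>0$ is small, and $\zeta$ is $(1-\eta)$-separated. Let $G(\zeta)$ be the graph that joins points at distance at most $1+\eta$. The \emph{strain} of an edge $e=zz'$ is $\theta_e:=1-|z-z'|\in[-\eta,\eta]$. We call a point \emph{regular} if it is $(20,\eta/2)$-crystalline. A regular point has degree $\kappa$.

We first show that the graph agrees with that of the lattice far from irregular points. The injectivity argument is of the kind used by John \cite{John}.

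\begin{lemma}\label{lem:chart}
There is a constant $c>0$ such that for small $\eta$ the following holds. If $z\in\zeta$ and all points of $\zeta\cap B(z,R)$ are regular, then the ball of graph radius $\lfloor cR\rfloor$ around $z$ in $G(\zeta)$ is isomorphic, as a rooted graph, to the corresponding ball in $G(\Lambda)$.
\end{lemma}

\begin{proof}
We may assume that $R$ is large. Let $B:=B(z,R-2)$. If $y\in B$ is within $2$ of a point of $\zeta$, then that point is regular, so $y$ is in fact within $1$ of $\zeta$. As $B$ is connected, every $y\in B$ is within $1$ of a regular point. This gives an isometry $\psi_y$ of $\R^k$ and an injective labeling $\iota_y\colon\zeta\cap B(y,19)\to\Lambda$ with $|\iota_y-\psi_y|\le\eta/2$, whose image contains $\Lambda\cap B(\psi_y(y),18)$.

Let $|y-y'|<4$. On their common domain, $\iota_y$ and $\iota_{y'}$ give the same pairwise distances up to $2\eta$. Only finitely many lattice distances can occur, so they give exactly the same distances. Hence $\iota_{y'}=g_{y'y}\circ\iota_y$ there, for a unique isometry $g_{y'y}$. It maps a lattice point and all its neighbors into $\Lambda$, so it is a symmetry of $\Lambda$.

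By uniqueness, the $g_{y'y}$ form a cocycle for the cover of $B$ by the balls $B(y,2)$. Since $B$ is simply connected, we can compose each pair $(\psi_y,\iota_y)$ with a symmetry of $\Lambda$ so that all $g_{y'y}$ become the identity. Then $\iota(x):=\iota_x(x)$ agrees with $\iota_y$ on $\zeta\cap B\cap B(y,4)$.

For $|y-y'|<4$, the isometries $\psi_y$ and $\psi_{y'}$ now differ by $O(\eta)$ on $B(y,4)$, and so do their derivatives. Glue them by a partition of unity with bounded overlap and bounded gradients. This gives a smooth map $F\colon B\to\R^k$ with $|F-\iota|=O(\eta)$ on $\zeta\cap B$, whose derivative is everywhere within $O(\eta)$ of an orthogonal matrix. By lifting segments we obtain a $2$-Lipschitz inverse branch of $F$ on $B(F(z),R/3)$. Its image contains $B(z,R/6)$.

Consequently, two points of $\zeta\cap B(z,R/6)$ whose labels have distance at most $1$ are at distance less than $4$, and so belong to one labeling $\iota_y$. On this set $\iota$ is therefore injective, and two points are adjacent if and only if their labels are. All degrees equal $\kappa$, so $\iota$ is an isomorphism between the balls of graph radius $\lfloor R/12\rfloor$.
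\end{proof}

Next we need a stable form of the sphere packing bound. It must have the exact first order term in the strains and charge a fixed amount for each defect. In dimensions 8 and 24 we adapt the uniqueness argument of Cohn and Elkies \cite[Section~8]{CE}. Other stability and uniqueness statements for these packings are proved in \cite{BRR,CCV}.

\begin{lemma}\label{lem:stable}
There are $K_0,\eta_0>0$, depending only on $k$, with the following property. For all $\eta\le\eta_0$, $r$ and $\varepsilon$ there are $c_1,K_1>0$ such that every $(1-\eta)$-separated pattern $\zeta$ in a cube $Q$ of side $\ell\ge1$ satisfies
\[
 D(\zeta):=\frac{\ell^k}{v}-|\zeta|+\frac{2k}{\kappa}\sum_{e}\bigl(\theta_e+K_0\theta_e^2\bigr)\ \ge\ c_1N_{r,\varepsilon}(\zeta,\Lambda)-K_1\ell^{k-1}.
\]
The sum runs over the edges of $G(\zeta)$.
\end{lemma}

\begin{proof}
We will bound $D(\zeta)+K\ell^{k-1}$ from below by a sum of nonnegative local terms. It then suffices to find $R$ such that the terms located in $B(z,R)$ add up to at least $1/R$ whenever $B(z,R)\subseteq Q$ and $z$ is not $(r,\varepsilon)$-crystalline. Indeed, each term is counted for a bounded number of points $z$.

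If there is no such $R$, take counterexamples $(\zeta_n,z_n)$ for $R=n$. A subsequence of $\zeta_n-z_n$ converges locally to a separated set $Y\ni0$. We obtain a contradiction by showing that $Y$ is an isometric copy of $\Lambda$.

\emph{Case $k=2$.} Let $A(z)$ be the area of the part of the Voronoi cell of $z$ that lies in $B(z,1)$, and put
\[
 T(z):=\frac{A(z)}{v}-1+\frac13\sum_{e\ni z}\bigl(\theta_e+K_0\theta_e^2\bigr).
\]
Since $\sum_zA(z)\le(\ell+2)^2$, we have $D(\zeta)+K\ell\ge\sum_zT(z)$. Fix a small absolute constant $\gamma>0$ and let $\eta_0\le\gamma$. Call $z$ \emph{hexagonal} if, for some regular hexagon with center $z$ and circumradius $1$, each vertex is within $\gamma$ of a point of $\zeta$.

In a $1$-separated set, every Voronoi cell has area at least $v=\sqrt3/2$, with equality only for the regular hexagon of inradius $\frac12$ \cite{FT}. The same holds for $A(z)$, as one sees by saturating the set. By compactness there is $c'>0$ such that $A(z)/v-1\ge2c'$ for all non-hexagonal points, once $\eta_0$ is small. After decreasing $\eta_0$ again, these points have $T(z)\ge c'$.

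Let $z$ be hexagonal, with its six points at distances $1-\theta_i$ and with angles $\alpha_i$ between consecutive ones. By separation, all other points have distance more than $3/2$ from $z$. So $A(z)$ is a smooth function of $(\theta,\alpha)$. Write $\alpha^*$ for the vector with all entries $\pi/3$. At $\theta=0$ we have
\[
 A=\tfrac14\sum_i\tan(\alpha_i/2)\ge v+c|\alpha-\alpha^*|^2,\qquad
 \frac{\partial A}{\partial\theta_i}=-\frac v3+O(|\alpha-\alpha^*|),
\]
because $-\partial A/\partial\theta_i$ is half the length of the $i$-th side. By Taylor's formula and Young's inequality there is an absolute constant $K'$ with
\[
 A(z)/v-1\ge-\tfrac13\sum_i(\theta_i+K'\theta_i^2).
\]
Take $K_0:=K'+3$ and $\gamma\le1/(2K')$. Then each of the six points contributes at least $\theta_i^2$ to $T(z)$ if it is adjacent to $z$, and at least $\eta/6$ if it is not.

Thus $T\ge0$. Moreover, the limit $Y$ is $1$-separated and each of its points has six others at distance $1$. So $Y$ is a triangular lattice.

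\emph{Case $k\in\{8,24\}$.} Let $a_0=\sqrt2$ for $k=8$ and $a_0=2$ for $k=24$, so that $v=a_0^{-k}$. After rescaling, \cite{Viazovska} and \cite{CKMRV17} provide a radial Schwartz function $f$ with
\[
 f(0)=1,\qquad \hat f(0)=v,\qquad \hat f\ge0,\qquad f(d)\le0\ \text{ for }d\ge1,
\]
whose zeros $d\ge1$ satisfy $(a_0d)^2\in2\Z$. Consider the Poisson summation formula
\[
 \sum_{x\in\Lambda}f(tx)=(t^kv)^{-1}\sum_{y\in\Lambda^*}\hat f(y/t).
\]
At $t=1$ the signs force all terms with $x\ne0$ or $y\ne0$ to vanish. They also force the derivatives of these terms to vanish, except for $|x|=1$. Differentiating at $t=1$ thus gives $f'(1)=-k/\kappa$.

We can therefore choose $K_0$ and $\eta_0$ such that $f>0$ on $[1-\eta_0,1)$ and
\[
 \frac{2k}{\kappa}(\theta+K_0\theta^2)\ge2f(1-\theta)+\theta^2\qquad\text{for }|\theta|\le\eta_0 .
\]
With $g(d):=\min\{(d-1)^2,|f(d)|\}$ and sums over unordered pairs of points of $\zeta$, we get
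\[
 D(\zeta)\ge\Bigl[\frac{\ell^k}v-|\zeta|+2\sum_{\{z,z'\}}f(z-z')\Bigr]+\sum_{\{z,z'\}}g(|z-z'|).
\]
Let $\varrho$ be the counting measure of $\zeta$ minus $1/v$ times Lebesgue measure on $Q$. By separation and the decay of $f$, the bracket differs by at most $K\ell^{k-1}$ from
\[
 \iint f(x-y)\,\varrho(dx)\,\varrho(dy)=\int\hat f\,|\hat\varrho|^2 .
\]
Choose a Schwartz function $\varphi>0$ with integral $1$, whose Fourier transform is supported in a ball around $0$ on which $\hat f\ge v/2$. For instance, convolve the squared modulus of a band-limited function with a Gaussian. Then $\int\hat f|\hat\varrho|^2\ge\frac v2\int(\varphi*\varrho)^2$, and so
\[
 D(\zeta)+K\ell^{k-1}\ \ge\ \sum_{\{z,z'\}}g(|z-z'|)+\frac v4\int_Q\Bigl(\sum_{z\in\zeta}\varphi(y-z)-\frac1v\Bigr)^2dy .
\]

In the limit, all squared distances in $a_0Y$ are even integers, and $\sum_{x\in Y}\varphi(y-x)=1/v$ for all $y$. By the second property, $a_0Y$ has density $1$. By the first, it generates an even integral lattice $L$, which has full rank and covolume at least $1$. Hence $L$ is unimodular, and $a_0Y$ has full density in $L$. In particular, every vector of $L$ is a difference of two points of $a_0Y$, so the minimal length of $L$ is at least $a_0$.

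These properties characterize $E_8$ and the Leech lattice \cite{CS}, so $L/a_0$ is a copy of $\Lambda$. The ball that supports $\hat\varphi$ contains no nonzero dual vector, since $\hat f$ vanishes at those. Poisson summation gives $\sum_{x\in L/a_0}\varphi(y-x)=1/v$. As $\varphi>0$, we conclude that $Y=L/a_0$.
\end{proof}

\section{Crystallization of the barycenter}\label{sec:main}

Open clusters are almost surely finite, so $U_e$ and $P_e$ are also defined on the infinite graph $G(\Lambda)$. By symmetry they do not depend on the edge. We denote them by $U=U(s)$ and $P=P(s)$. They satisfy \eqref{eq:sizes}.

Suppose that, in a graph $G$, the ball of radius $n$ around an endpoint of $e$ is isomorphic to that of $G(\Lambda)$. Then the two models can be coupled so that $X_e$ agrees unless the open cluster of an endpoint of $e$ reaches distance $n$. This has probability at most $K4^{-n}$, so
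\begin{equation}\label{eq:local}
 |U_e-U|\le Ks^{\beta+1}4^{-n},\qquad |P_e-P|\le Ks^\beta4^{-n}.
\end{equation}
On finite graphs, $U_e$ and $P_e$ are continuous in $s$, because $\nu_s$ is weakly continuous. By \eqref{eq:local}, so are $U$ and $P$.

\begin{theo}\label{thm:main}
Let $k\in\{2,8,24\}$ and $q\ge1$. There is $\lambda_1>\lambda_c$ such that for every $\lambda\in(\lambda_c,\lambda_1)$ there are a number $\mu>0$ and a spacing $a$, with
\[
 c(\lambda-\lambda_c)^{2/(k+1)}\le2-a\le K(\lambda-\lambda_c)^{2/(k+1)},
\]
for which the following holds. Let $\rho:=1/(va^k)$ be the density of $a\Lambda$. For all $r>0$ and $\varepsilon\in(0,\frac14)$ there are $c_2,K_2>0$, independent of $\ell$, such that:
\begin{itemize}
\item[(i)] Every pattern $\zeta$ in $Q$ satisfies
\[
 H_\ell(\zeta)\ \ge\ -\mu\rho\,\ell^k+c_2N_{r,\varepsilon}(\zeta,a\Lambda)-K_2\ell^{k-1}.
\]
\item[(ii)] The pattern $a\Lambda\cap[1,\ell-1]^k$ has $H_\ell\le-\mu\rho\,\ell^k+K_2\ell^{k-1}$.
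\item[(iii)] Every barycenter $\zeta_\ell$ has $N_{r,\varepsilon}(\zeta_\ell,a\Lambda)\le(2K_2/c_2)\,\ell^{k-1}$, and $|\zeta_\ell|/\ell^k\to\rho$ as $\ell\to\infty$.
\end{itemize}
\end{theo}

Neither $\lambda_1$ nor $a$ depends on $r$ or $\varepsilon$. So, for a fixed $\lambda$ in the interval, every limit in distribution of the barycenter, seen from a uniformly chosen one of its points, is almost surely an exact copy of $a\Lambda$.

\begin{proof}
\emph{Choice of the constants.} By \eqref{eq:sizes} there is $c_*\in(0,1]$, depending only on $k$ and $q$, such that the coefficient $cs^{\beta-1}$ in Lemma~\ref{lem:convex} is at least $c_*P/s$. Fix $\eta\le\min\{\eta_0,c_*/K_0,\frac12\}$ small enough for Lemma~\ref{lem:chart}. Let $c_1$ be the constant of Lemma~\ref{lem:stable} for this $\eta$ and $(r,\varepsilon)=(20,\eta/2)$. Then fix $\sigma\le\eta$ small enough for Section~\ref{sec:local}, and such that $K\sigma\le c_1/2$ for the constant $K$ in \eqref{eq:step} below. That constant does not depend on $\sigma$.

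The spacing is determined by the balance equation
\begin{equation}\label{eq:balance}
 \delta(\lambda)=\frac\kappa2\,U(s)+\frac{\kappa}{2k}(2-s)P(s).
\end{equation}
Its right side is continuous in $s$ and lies between $cs^\beta$ and $Ks^\beta$. So there is $\lambda_1\in(\lambda_c,\lambda_\sigma]$ such that \eqref{eq:balance} has a solution $s\in(0,\sigma)$ for each $\lambda\in(\lambda_c,\lambda_1)$, and $s$ is of order $(\lambda-\lambda_c)^{1/\beta}$. We put
\[
 a:=2-s,\qquad \mu:=\delta-\frac\kappa2U=\frac{\kappa aP}{2k}\ \ge\ cs^\beta .
\]

\emph{ad (i).} Since $H_\ell\ge H$, it suffices to bound $H$. Assume first that $\zeta$ is $(2-\sigma)$-separated. Then $\zeta/a$ is $(1-\eta)$-separated. The graph $G=G(\zeta/a)$ has degrees at most $5^k$. It contains all overlapping pairs, because $(1+\eta)a>2$. So \eqref{eq:graph} applies, and the overlaps are related to the strains of $\zeta/a$ by
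\[
 h_e=s_e-s=\max\{a\theta_e,-s\}.
\]

Let $N$ be the number of irregular points of $\zeta/a$. The number of edges differs from $\kappa|\zeta|/2$ by at most $KN$. By Lemma~\ref{lem:chart}, we may use \eqref{eq:local} with $n=\lfloor cR\rfloor$, where $R$ is the distance from an endpoint of $e$ to the nearest irregular point. By separation, the sum of $4^{-n}$ over all edges is at most $KN$. Thus
\begin{equation}\label{eq:sums}
 \Bigl|\sum_eU_e-\frac\kappa2U|\zeta|\Bigr|\le Ks\mu N,\qquad \sum_e|P_e-P|\le K\mu N .
\end{equation}
As $|h_e|\le\sigma$, Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:step}
 H(\zeta)\ \ge\ -\mu|\zeta|+P\sum_e\Bigl(h_e+\frac{c_*}{s}h_e^2\Bigr)-K\sigma\mu N .
\end{equation}

We claim that $h_e+c_*h_e^2/s\ge a(\theta_e+K_0\theta_e^2)$ for every edge. If $a\theta_e\ge-s$, this follows from $c_*a/s\ge c_*/\eta\ge K_0$. Otherwise $y:=-a\theta_e>s$, and the difference of the two sides is
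\[
 y-(1-c_*)s-K_0|\theta_e|\,y\ \ge\ (c_*-K_0\eta)\,y\ \ge\ 0 .
\]
Now insert $aP=2k\mu/\kappa$. With $D$ taken in the cube of side $\ell/a$, we obtain
\[
 H(\zeta)\ge-\mu\rho\,\ell^k+\mu D(\zeta/a)-\tfrac12c_1\mu N .
\]
Lemma~\ref{lem:stable} bounds $c_1N$ by $D(\zeta/a)+O(\ell^{k-1})$. Hence
\begin{equation}\label{eq:final}
 H(\zeta)\ \ge\ -\mu\rho\,\ell^k+\tfrac12\mu D(\zeta/a)-O(\ell^{k-1}).
\end{equation}
A second application of Lemma~\ref{lem:stable}, with $(r/a,\varepsilon/a)$, proves (i) for separated patterns.

From a general pattern we delete points one by one, as in Lemma~\ref{lem:sep}, until a $(2-\sigma)$-separated pattern $\zeta'$ remains. If $n$ points are deleted, then $H(\zeta)\ge H(\zeta')+bn$. Each deleted point is within $r+1$ of a bounded number of points of $\zeta'$. So $N_{r,\varepsilon}(\zeta,a\Lambda)\le N_{r,\varepsilon}(\zeta',a\Lambda)+O(n)$, and (i) follows with a smaller $c_2$.

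\emph{ad (ii).} For this pattern, $H_\ell=H$, all $h_e$ vanish and $N=O(\ell^{k-1})$. The equality case of Lemma~\ref{lem:convex} and \eqref{eq:sums} give $H_\ell=-\mu|\zeta|+O(\ell^{k-1})$. Also $|\zeta|=\rho\ell^k+O(\ell^{k-1})$.

\emph{ad (iii).} The first claim follows from (i) and (ii). A barycenter is $(2-\sigma)$-separated by Theorem~\ref{thm:threshold}. So (ii), \eqref{eq:final} and Lemma~\ref{lem:stable} show that $|D(\zeta_\ell/a)|=O(\ell^{k-1})$. The first claim, used with $r=4$ and arbitrarily small $\varepsilon$, shows that $\sum_e|\theta_e|=o(\ell^k)$. By the definition of $D$, this gives $|\zeta_\ell|=\rho\ell^k+o(\ell^k)$.
\end{proof}

\section{Application to finite samples}\label{sec:sample}

The barycenters of \cite{MSM,MSS} are computed from finitely many patterns. Let $\xi_1,\dots,\xi_m$ be independent copies of $\Pi\cap Q$, and let $\hat\zeta$ be a measurably chosen minimizer of $\sum_j\tau(\xi_j,\zeta)^q$ over the patterns in $Q$. The number of patterns needed to see the lattice does not grow with the window.

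\begin{corollary}\label{cor:sample}
Let $k,q,\lambda,a,r,\varepsilon$ be as in Theorem~\ref{thm:main}. There are $K_3>0$ and a sequence $\gamma_m\to0$, both independent of $\ell$, such that
\[
 \E\,N_{r,\varepsilon}(\hat\zeta,a\Lambda)\le\gamma_m\ell^k+K_3\ell^{k-1}.
\]
\end{corollary}

\begin{proof}
Let $S:=\sup_\zeta|\frac1m\sum_jM(\xi_j,\zeta)-\E M(\xi_1,\zeta)|$. Then $H_\ell(\hat\zeta)\le\min H_\ell+2S$. By Theorem~\ref{thm:main}(i) and (ii), it suffices to show that $\E S/\ell^k\to0$ as $m\to\infty$, uniformly in $\ell$.

Fix $R\ge2$. Cut $Q$ into congruent cubes of side between $R$ and $2R$, or leave it uncut if $\ell<R$. Forbidding pairs across the cuts lowers $M(\xi_j,\zeta)$ by at most the number of points of $\xi_j$ within distance $1$ of a cut. This number has mean at most $K\ell^k/R$. The restricted matching weight is a sum over the small cubes.

Consider one small cube, and let $n_j$ be the number of points of $\xi_j$ in it. Rounding $\zeta$ to a grid of mesh $1/R$ changes the weight by at most $Kn_j/R$. Capping the multiplicities at $n$ changes it by at most $n_j\mathbf 1\{n_j>n\}$, which has mean at most $1/R$ for a suitable $n=n(R)$. The number of remaining patterns and the variances of their weights are bounded in terms of $R$.

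Summing over the cubes gives $\E S\le\ell^k(K/R+K_R/\sqrt m)$ with $K_R$ independent of $\ell$ and $m$. Now let $m\to\infty$ and then $R\to\infty$.
\end{proof}

\section{The circle: all cutoffs}\label{sec:circle}

In one dimension the order of the points replaces both the Poisson assumption and the restriction on the cutoff. We use supermodularity \cite{Topkis}, together with the device of taking the minimum of shifted optimizers, which is familiar from Aubry--Mather theory \cite{Aubry}.

\begin{theo}\label{thm:circle}
Let $\xi$ be a simple point process on the circle $\R/\ell\Z$ with arc length distance. Assume that its law is invariant under rotations and that $\E|\xi|<\infty$. For all $q\ge1$, $C>0$ and $n\ge1$, the equally spaced pattern minimizes $\E\,\tau(\xi,\zeta)^q$ among all patterns with $n$ points. In particular, there is a barycenter that is empty or equally spaced.
\end{theo}

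\begin{proof}
Again let $C=1$. We represent $n$-point patterns by the set $\mathcal Z$ of nondecreasing real sequences $(z_i)_{i\in\Z}$ with $z_{i+n}=z_i+\ell$. It is closed under the pointwise maximum $\vee$ and minimum $\wedge$. Let $n_\xi(y)$ be the number of points of $\xi$ that occur in $y$ modulo $\ell$. We claim that
\begin{equation}\label{eq:circle}
 M(\xi,z)=\max_{y\in\mathcal Z}\Bigl[n_\xi(y)-\sum_{i=1}^n|z_i-y_i|^q\Bigr].
\end{equation}
Given $y$, match each point of $\xi$ that occurs as some $y_i$ to one such $z_i$. This proves ``$\ge$''.

Conversely, take an optimal matching without pairs of weight zero. Let $y_i$ be the nearest lift of the partner of $z_i$, or $y_i=z_i$ if there is none. The bracket is then at least $M(\xi,z)$. If $y_i>y_{i+1}$, exchange these two entries in every period. By convexity this does not decrease the bracket, and it reduces the finite number of inversions per period. So we reach an element of $\mathcal Z$, and \eqref{eq:circle} follows.

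With $x$ running through all lifts of the points of $\xi$, we have on $\mathcal Z$
\[
 n_\xi(y)=\sum_{i=1}^n\sum_x\bigl(\mathbf 1\{y_i=x\}-\mathbf 1\{y_i\ge x\}\,\mathbf 1\{y_{i+1}\le x\}\bigr).
\]
Every summand is supermodular in $y$, and $-|z_i-y_i|^q$ is supermodular in $(z_i,y_i)$. Let $y,y'$ be optimal in \eqref{eq:circle} for $z,z'$. Using $y\vee y'$ for $z\vee z'$ and $y\wedge y'$ for $z\wedge z'$, we find that $F(z):=\E M(\xi,z)$ satisfies
\[
 F(z\vee z')+F(z\wedge z')\ge F(z)+F(z').
\]
So the set of maximizers of $F$ is closed under $\wedge$. By compactness it contains some $z$. By rotation invariance it also contains the sequences $(z_{i+j}-j\ell/n)_i$ for $j=0,\dots,n-1$. Their minimum $z^*$ is a maximizer, and $z^*_{i+1}=z^*_i+\ell/n$.

Finally, a pattern with more than $2\E|\xi|$ points is worse than the empty one, so a best $n\ge0$ exists.
\end{proof}

\section{Discussion and open problems}

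The following table collects what we have proved about the barycenter of a Poisson pattern.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Space & Range of $\lambda C^{k/q}$ & Barycenter\\
\hline
cube, any $k$ & below $\lambda_c$ & empty (Theorem~\ref{thm:threshold})\\
large cube, any $k$ & decreasing to $\lambda_c$ & approaches a densest packing (Theorem~\ref{thm:threshold})\\
large cube, $k=2,8,24$ & $(\lambda_c,\lambda_1)$ & locally the lattice $a\Lambda$ (Theorem~\ref{thm:main})\\
circle & all values & can be chosen empty or equally spaced (Theorem~\ref{thm:circle})\\
\hline
\end{tabular}
\end{center}

For data analysis, Corollary~\ref{cor:sample} shows that regular spacing in a barycenter is not by itself evidence of repulsion in the data. It can come entirely from the competition between the points of the barycenter.

Three questions remain open. First, we do not know whether the planar barycenter is triangular for all $\lambda>\lambda_c$. Our proof needs small overlaps. Second, Theorem~\ref{thm:main} allows a surface-order number of defects, so it does not exclude several large grains with different orientations. Third, in $\R^3$ the limiting density is known from Theorem~\ref{thm:threshold} and $\Delta_3=\pi/\sqrt{18}$ \cite{Hales}, but many stackings of triangular layers attain it. It would be interesting to know which of them the matching cost prefers.

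\end{document}
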